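\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}

\newcommand{\uv}{\mathbf{u}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\Vv}{\mathbf{V}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Uc}{\mathcal{U}}

\title{A Square Law for Information Freshness in $M$-user Broadcast Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fresh the other users of an $M$-user broadcast channel can be kept when one strong user must retain its optimal Age of Information (AoI). The links are independent discrete memoryless channels with positive capacities $C_1,\dots,C_M$. The source has perfect feedback, each user sees only its own outputs, and AoI is measured to first order in the update size $K$. The link of the strong user satisfies a regularity condition, which holds for every erasure or binary-input channel that is not noiseless. The other links are arbitrary. We design an adaptive code under which the strong user keeps its optimal AoI and every other user has AoI $O(K)$. We prove that this code is optimal among all codes, up to a factor that depends only on the link of the strong user. The answer is a square law: user $i$ has AoI of order $K/(\alpha C_i^2)$, where users whose capacities lie in the same dyadic interval have a common share $\alpha$, and the shares sum to at most one. If the strong user accepts a relative AoI increase $\epsilon\in(0,1]$, then $C_i^2$ becomes $C_i(C_i+\epsilon)$. This is tight up to a constant when only the strong user gives feedback, and up to a factor $O(\log(2/\epsilon))$ otherwise. Finally, if two users with regular links both retain their optimal AoI, the AoI of every strictly weaker user is superlinear in $K$.
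\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{Age of Information} (AoI) describes how current a destination's knowledge of a source is~\cite{KYG}. The source produces time-stamped updates, and the age at time $t$ is $t$ minus the largest time stamp that the destination has decoded. When one source serves several destinations, their average ages compete, and the achievable combinations form an \emph{AoI region}.

For broadcast networks, AoI has been studied through packet scheduling~\cite{Kadota} and through network coding across the streams of different users~\cite{CB,CLWB}. Channel coding for timely updates over erasure channels is studied in~\cite{YNSZ,NTN}, and \cite{YNSZ} also treats several statistically identical monitors. The closest work is that of Feng and Yang~\cite{FY}, who broadcast one stream of updates of size $K$ to a strong and a weak user over erasure links with feedback. Serving the strong user greedily makes the AoI of the weak user exponential in $K$. They show that mixing different updates reduces it to $O(K)$ at no cost to the strong user. They give no converse, and they pose the AoI region and the $M$-user channel as open problems.

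Feedback in broadcast channels has mostly been studied in terms of rates. It enlarges the capacity region of many discrete memoryless channels~\cite{WW}, and the standard outer bound lets receivers share their outputs~\cite{EG,OL}. The two-user erasure channel is solved in~\cite{GT} and, with a common message, in~\cite{VLW}. From the latter region one can read off that, when the strong user operates at capacity, the common rate is quadratic in a small success probability of the weak user. In~\cite{TMK}, retransmissions to a strong user are combined with coded symbols for a weak user, using feedback from the strong user only. These two-user results rely on the algebra of erasures.

In this paper, we consider any number of users on independent discrete memoryless links, in the limit of large $K$. We assume that the link of user 1 is regular in the sense of Section~\ref{sec:model}. Its smallest possible AoI is $3K/(2C_1)+o(K)$. We group the other users into classes $\Uc_l$ whose capacities agree within a factor of two. We show that user 1 can keep its optimal AoI while each user $i\ge2$ has AoI $Kd_i+o(K)$ or less if
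\begin{align}\label{eq:intro}
\sum_{l}\max_{i\in\Uc_l}\frac{1}{C_i^2\,d_i}
\end{align}
is below one constant, and only if it is below another. Both constants depend only on the link of user 1. Thus the phenomenon found in~\cite{FY} needs neither erasures nor a small number of users. Protecting user 1 squares the capacity of every other user. Users in one class can be served together, while different classes must divide a common budget, as in Kraft's inequality.

We also treat the rest of the region, where user 1 accepts a relative AoI increase $\epsilon\in(0,1]$. There $C_i^2$ is replaced by $C_i(C_i+\epsilon)$. Our converse matches up to a constant if only user 1 gives feedback or if $M=2$, and up to $O(\log(2/\epsilon))$ in general. In contrast, the phenomenon disappears when two users with regular links are protected. Every strictly weaker user then has superlinear AoI.

The scheme modulates the correlation between consecutive inputs in a way that user 1 cannot observe. It follows the principle, familiar from posterior matching~\cite{SF}, that each input should be independent of the receiver's past outputs. The main work is in the converse. Sharing outputs bounds each term of \eqref{eq:intro} separately. To bound their sum, we start from the near independence of the outputs of a good code~\cite{SV}. From it we derive an approximate subadditivity property of the \emph{inputs} of a good feedback code. We then show that the redundancy visible in a sparse random sample of the inputs must nearly quadruple, at least, when the sampling rate doubles.

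\section{System Model}\label{sec:model}

In slot $t$ the source broadcasts a symbol $X_t$ from a finite alphabet $\Xc$. User $i\in\{1,\dots,M\}$ receives $Y_{i,t}$ through a memoryless channel $W_i$ with a finite output alphabet and capacity $C_i>0$. The links are independent. Accordingly, we write $Y_{i,t}=Z_{i,t}(X_t)$, where the random maps $Z_{i,t}$ are independent across users and i.i.d.\ over time. Output letters that never occur are deleted. Logarithms are natural, and $\Lambda:=\ln|\Xc|$. For an input distribution $\mu$, we write $\mu W$ for the output distribution and $I(\mu,W)$ for the mutual information.

The update $\uv_t$ generated in slot $t$ is uniform on a set of size $e^K$, independently of everything else. All terminals share a random variable $\omega$ that is independent of the updates and the noise. With \emph{full feedback},
\[
X_t=f_t(\uv^t,Y_1^{t-1},\dots,Y_M^{t-1},\omega).
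\]
The feedback is \emph{one-sided} if $f_t$ ignores the outputs of users $2,\dots,M$.

At the end of slot $t$, user $i$ may announce one pair $(\tau,\hat u)$ with $\tau\le t$, computed from $(Y_i^t,\omega)$. In particular, any header must be carried by the channel inputs. The update $\uv_\tau$ is \emph{decoded} if $\hat u=\uv_\tau$. The age $\delta_i(t)$ is $t$ minus the largest time stamp decoded so far, which is taken to be $0$ initially. Let
\[
\Delta_i:=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\Eb[\delta_i(t)].
\]
Wrong announcements are not penalized, which strengthens the converse. In our scheme their probability vanishes as $K\to\infty$. A vector $\dv\in(0,\infty)^M$ is \emph{achievable} if some sequence of schemes with $K\to\infty$ has $\limsup\Delta_i/K\le d_i$ for all $i$. The channels stay fixed in this limit.

We call user 1 the strong user and the others weak users, although no ordering of the links is needed. Throughout, $W_1$ is assumed to be \emph{regular}, which means the following.
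\begin{itemize}
\item[(R1)] Some capacity-achieving input distribution $P$ has full support.
\item[(R2)] The rows $W_1(\cdot|x)$, $x\in\Xc$, are linearly independent.
\item[(R3)] The graph that joins two inputs when they can produce a common output is connected.
\end{itemize}
Erasure channels with success probability in $(0,1)$ are regular, and so are all binary-input channels with $0<C_1<\ln2$. Let $Q:=PW_1$. By (R1) and the optimality conditions for capacity, $D(W_1(\cdot|x)\|Q)=C_1$ for every $x$.

Lemma~\ref{lem:rate} shows that every achievable vector has $d_1\ge d_1^*:=3/(2C_1)$. For any vector with $d_1\ge d_1^*$, define the concession of user 1 as
\[
\epsilon:=\min\{d_1/d_1^*-1,\ 1\}.
\]
For $l=0,1,\dots$, let $\Uc_l:=\{i\ge2:\ 2^{-l-1}<C_i/\Lambda\le2^{-l}\}$. We will describe the AoI region through
\begin{align}\label{eq:phi}
\Phi_\epsilon(\dv):=\sum_{l:\,\Uc_l\neq\emptyset}\ \max_{i\in\Uc_l}\frac{1}{C_i(C_i+\epsilon)\,d_i}.
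\end{align}
The letter $c$ denotes positive constants that depend only on $W_1$ and may change from line to line.

\section{Time-Sharing Scheme}\label{sec:base}

We begin with a baseline, whose timing will be reused. Fix $\epsilon\in[0,1]$, and give each nonempty class a share $\alpha_l>0$, with $\sum_l\alpha_l\le1$. Let $m:=\lceil(K+K^{2/3})/(2C_1)\rceil$. Time is divided into \emph{epochs}. Phase 1 of an epoch has $2m$ slots and carries a fresh update to user 1. Phase 2 has $\lfloor2\epsilon m\rfloor$ slots, of which class $l$ owns $\lfloor2\alpha_l\epsilon m\rfloor$. Starting from the second epoch, class $l$ groups the epochs into \emph{frames} of $T_l$ epochs and receives one update per frame.

If user $i\in\Uc_l$ relies on phase 2 alone, its frames must last on the order of $K/(\alpha_l\epsilon C_i)$ slots. Its normalized AoI therefore diverges as $\epsilon\to0$. The next theorem gives two situations in which no code can keep it finite at $\epsilon=0$.

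We say that user $i$ is \emph{strictly weaker} than user 1 if there is $\eta<1$ with
\begin{align}\label{eq:weaker}
D(\mu W_i\|PW_i)\le\eta\,D(\mu W_1\|Q)\quad\text{for all }\mu.
\end{align}
This holds for two erasure links, or two binary symmetric links, whenever $C_i<C_1$.

\begin{Theorem}\label{thm:starve}
Let $W_1$ be regular, and let user $i$ be strictly weaker than user 1. Consider a sequence of schemes with $\Delta_1/K\to d_1^*$. Suppose that either
\begin{itemize}
\item[(a)] the schemes use no feedback, or
\item[(b)] the schemes may use full feedback, and another user $k\ne1$ with a regular link has $\Delta_k/K\to3/(2C_k)$.
\end{itemize}
Then $\Delta_i/K\to\infty$.
\end{Theorem}

The proof is given in Section~\ref{sec:starve}.

\section{Adaptive Coding Scheme}\label{sec:scheme}

We now let phase 1 serve the weak users as well. After a noisy transmission, part of the input remains unknown to user 1. The next input may depend on that part and still be entirely new to user 1. A weak user who sees both inputs through its own noise can detect the dependence, and we use its sign to carry information.

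Let $\beta:=\min_xP(x)$ and $P(x|y):=P(x)W_1(y|x)/Q(y)$. For a sign $\kappa\in\{-1,+1\}$, define
\begin{align}\label{eq:kernel}
R_\kappa(x'|x,y):=P(x')+\kappa\beta\big(\mathbf 1\{x'=x\}-P(x'|y)\big).
\end{align}
This is a probability distribution in $x'$, and
\begin{align}\label{eq:match}
\sum_xP(x|y)R_\kappa(x'|x,y)=P(x')\quad\text{for all }y,\kappa.
\end{align}
We split phase 1 into $m$ pairs of slots, of which class $l$ owns $\lfloor\alpha_lm\rfloor$. All codebooks below are independent parts of $\omega$.

\begin{itemize}
\item \textbf{Start of a frame of class $l$:} The message of the frame is user 1's estimate of the update from the preceding epoch. The source knows this estimate through feedback. A new random codebook maps it to a uniform sign for each pair that the class owns in the frame, and to a symbol drawn from $P$ for each phase-2 slot that it owns. Unused pairs have sign $+1$.

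\item \textbf{Phase 1:} A new random codebook assigns to each possible update $m$ independent seeds $(X,\vartheta)$, where $X\sim P$ and $\vartheta$ is independently uniform on $[0,1]$. The source takes the seeds of the update generated in the first slot of the epoch. In each pair it sends $X$ and observes the output $Y$ of user 1. It then sends $X'\sim R_\kappa(\cdot|X,Y)$, where $\kappa$ is the sign of the pair and the sampling is done with $\vartheta$.

\item \textbf{Phase 2:} The source sends the symbols of the class codewords in their slots. This phase is absent when $\epsilon=0$.
\end{itemize}

The scheme uses only one-sided feedback. Moreover, user 1 always knows the signs, because they are computed from its own estimates. Hence its decoding errors do not propagate.

\section{Analysis of the AoI under Adaptive Coding}\label{sec:ach}

\subsection{Analysis of the Strong User}

\begin{Lemma}\label{lem:user1}
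Given the past and the signs, user 1 can decode the update of an epoch at the end of phase 1 with error probability $O(K^{-1/3})$.
\end{Lemma}
\begin{Proof}
For each candidate update, user 1 computes the inputs $x_1,\dots,x_{2m}$ that the candidate would have produced with the observed outputs $y_1,\dots,y_{2m}$. It announces the first candidate for which
\[
\sum_t\ln\frac{W_1(y_t|x_t)}{Q(y_t)}>K+\tfrac12K^{2/3},
\]
or a default value if there is none.

For the true update, the pairs contribute independent bounded terms. Each has mean $2C_1$ by \eqref{eq:match}. By Chebyshev's inequality, the true update fails the test with probability $O(K^{-1/3})$.

The seeds of a false candidate are independent of the outputs. Given the outputs $(y,y')$ of a pair, the mean of its likelihood ratio is
\[
\sum_{x,x'}P(x|y)R_\kappa(x'|x,y)\frac{W_1(y'|x')}{Q(y')}=1,
\]
again by \eqref{eq:match}. By Markov's inequality and the union bound, some false candidate passes with probability at most $e^{-K^{2/3}/2}$.
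\end{Proof}

\subsection{Analysis of the Weak Users}

Suppose that a uniform bit selects one of two distributions $\pi,\pi'$. The mutual information between the bit and a sample is at least
\begin{align}\label{eq:js}
\frac14\sum_y\frac{(\pi(y)-\pi'(y))^2}{\pi(y)+\pi'(y)}.
\end{align}
This follows from $(1+z)\ln(1+z)+(1-z)\ln(1-z)\ge z^2$ on $[-1,1]$.

A weak user ignores the seed codebooks. The seeds of the true updates are i.i.d., so the pairs owned by its class form a memoryless channel from the sign to its two outputs. Let $J_i$ be the mutual information of this channel for a uniform sign.

\begin{Lemma}\label{lem:square}
There is $\gamma>0$, depending only on $W_1$, such that $I(P,W_i)\ge\gamma C_i$ and $J_i\ge\gamma C_i^2$ for all $i\ge2$.
\end{Lemma}
\begin{Proof}
The distribution $P$ is a mixture that gives weight $\beta$ to a capacity-achieving input of $W_i$. By concavity, $I(P,W_i)\ge\beta C_i$.

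Given $\kappa$, the inputs of a pair have distribution $P(x)P(x')+\kappa\beta\Gamma(x,x')$, where
\[
\Gamma(x,x'):=P(x)\mathbf 1\{x=x'\}-\sum_yQ(y)P(x|y)P(x'|y).
\]
For $f:\Xc\to\mathbb R$, we have $f^{\mathsf T}\Gamma f=\Eb[\mathrm{Var}(f(X)|Y)]$, where $Y$ is the output of user 1. By (R1) and (R3), this vanishes only for constant $f$. Hence $f^{\mathsf T}\Gamma f\ge\lambda\mathrm{Var}_P(f)$ for some $\lambda>0$ that depends only on $W_1$.

Put $Q_i:=PW_i$, $w_y:=W_i(y|\cdot)/\sqrt{Q_i(y)}$ and $\Theta_{yy'}:=w_y^{\mathsf T}\Gamma w_{y'}$. Since the links are independent, the outputs of user $i$ have distribution
\[
Q_i(y)Q_i(y')+\kappa\beta\sqrt{Q_i(y)Q_i(y')}\,\Theta_{yy'}.
\]
The matrix $\Theta$ is positive semidefinite and has rank at most $|\Xc|$. Thus \eqref{eq:js} gives
\[
J_i\ge\frac{\beta^2}{2}\sum_{y,y'}\Theta_{yy'}^2\ge\frac{\beta^2}{2|\Xc|}(\mathrm{tr}\,\Theta)^2.
\]
Finally, since $\chi^2$-divergence dominates relative entropy,
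\[
\mathrm{tr}\,\Theta\ge\lambda\sum_y\mathrm{Var}_P(w_y)=\lambda\sum_xP(x)\chi^2(W_i(\cdot|x)\|Q_i)\ge\lambda I(P,W_i)\ge\lambda\beta C_i.
\]
\end{Proof}

\subsection{Bound on $\Delta_i$}

\begin{Theorem}\label{thm:ach}
For every regular $W_1$ there is $a>0$ with the following property. For all $M$ and all $W_2,\dots,W_M$, every vector with $d_1\ge d_1^*$ and $\Phi_\epsilon(\dv)\le a$ is achievable with one-sided feedback.
\end{Theorem}
\begin{Proof}
Take
\[
T_l:=\max_{i\in\Uc_l}\left\lceil\frac{4C_1}{\gamma\alpha_lC_i(C_i+\epsilon)}\right\rceil.
\]
By Lemma~\ref{lem:square}, the pairs and slots owned by class $l$ in one frame give each $i\in\Uc_l$ a total mutual information of at least $2K-O(1)$. The likelihood-ratio test with threshold $3K/2$ then recovers the message with error probability $o(1)$, by the argument of Lemma~\ref{lem:user1}.

A frame fails to deliver its update only if this test fails or user 1 erred in the preceding epoch. Given the history up to the start of the previous frame, this has probability at most some $\xi=o(1)$. Hence $k$ given consecutive frames all fail with probability at most $\xi^{k/2}$. Failures therefore add $o(K)$ to the average age. The same holds for the epochs of user 1.

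Without failures, user 1 decodes with delay at most $2m$, once in at most $2m(1+\epsilon)$ slots. Therefore
\[
\limsup\Delta_1/K\le\frac{3+\epsilon}{2C_1}\le d_1.
\]
User $i\in\Uc_l$ decodes with a delay of at most $T_l+1$ epochs, once in $T_l$ epochs. Therefore
\[
\limsup\Delta_i/K\le\frac{3T_l+2}{C_1}\le\frac{c_1}{\alpha_lC_i(C_i+\epsilon)},
\]
where $c_1$ depends only on $W_1$. Here we used that $C_i(C_i+\epsilon)$ is at most $\Lambda(\Lambda+1)$ and varies by at most a factor of $4$ within a class. Now let $a:=1/c_1$, and let $\alpha_l$ be $c_1$ times the $l$th term of \eqref{eq:phi}.
\end{Proof}

\section{Analysis of the AoI under Arbitrary Schemes}\label{sec:conv}

Fix a sequence of schemes that achieves $\dv$. For each $K$, choose $n\ge K^2$ so large that $\frac1n\sum_{t\le n}\Eb[\delta_i(t)]\le\Delta_i+1$ for all $i$, and write $\uv:=\uv^n$. The notation $o(\cdot)$ refers to $K\to\infty$. Unlike $c$, it may depend on all the links and on the sequence of schemes. We suppress $\omega$: every distribution below is conditioned on it, and every information quantity is averaged over it.

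For vectors on $\Xc$, let $\langle v,v'\rangle:=\sum_xv(x)v'(x)/P(x)$ and $\|v\|^2:=\langle v,v\rangle$. Every input distribution $\mu$ satisfies
\begin{align}\label{eq:norm}
D(\mu\|P)\le\|\mu-P\|^2\le c\,\|\mu W_1-Q\|_1^2,
\end{align}
where the second inequality follows from (R2).

\subsection{From Age to Entropy}

The updates that a user decodes may depend on the noise and on the data. The first lemma collects enough of them in a variable that is nearly a function of $\uv$.

\begin{Lemma}\label{lem:rate}
For each user $i$, we have $d_i\ge3/(2C_i)$. Moreover, there is a finite random variable $V^{(i)}$ with $H(V^{(i)}|\uv)=o(n)$, $H(V^{(i)}|Y_i^n)=o(n)$, and
\begin{align}\label{eq:rate}
\frac{n}{2(d_i-1/C_i)}-o(n)\le H(V^{(i)})\le I(\uv;Y_i^n)+o(n).
\end{align}
\end{Lemma}
\begin{Proof}
Let $S_0$ be the set of time stamps decoded by slot $n$. Cut $\{1,\dots,n\}$ into cells of length $\lceil\sqrt K\rceil$, and let $S$ contain the earliest element of $S_0$ in each cell that has one. Define $V^{(i)}:=\{(\tau,\uv_\tau):\tau\in S\}$.

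The variable $V^{(i)}$ is determined by $\uv$ and $S$. It is also determined by $Y_i^n$ and the set of slots in which the elements of $S$ were first decoded. Both sets have at most $n/\sqrt K+1$ elements, so both have entropy $o(n)$. This proves the two conditional entropy bounds, and these imply the right side of \eqref{eq:rate}. A value of $V^{(i)}$ with $k$ entries has probability at most $e^{-kK}$. Hence
\begin{align}\label{eq:count}
K\,\Eb|S|\le H(V^{(i)})\le nC_i+o(n).
\end{align}

Fix $\theta\in(0,1)$ and let $L:=\lfloor\theta K/C_i\rfloor$. Let $E_t$ be the event that an update generated after slot $t$ is decoded by slot $t+L$. We bound its probability given the history up to slot $t$. Let $Q_i^*$ be the capacity-achieving output distribution of $W_i$, and consider
\[
\sum_{k=t+1}^{t+L}\ln\frac{W_i(Y_{i,k}|X_k)}{Q_i^*(Y_{i,k})}.
\]
Its increments are bounded and have conditional means at most $C_i$. So it exceeds $(1+\theta)K/2$ with probability $O(1/K)$. If these $L$ outputs were instead drawn independently from $Q_i^*$, each announcement of a new update would be correct with probability $e^{-K}$. A change of measure bounds the conditional probability of $E_t$ by $O(1/K)+Le^{-(1-\theta)K/2}=o(1)$, uniformly in $t$ and the history.

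Let $g(t):=t-\max\{\tau\in S\cup\{0\}:\tau\le t\}$, and define $g_0(t)$ in the same way from $S_0$. Then $g(t)-\lceil\sqrt K\rceil\le g_0(t)\le\delta_i(t)$. For $0\le t\le n-L$, we have $\delta_i(t+L)\ge L+g_0(t)$ outside $E_t$. Thus, in all cases,
\[
\delta_i(t+L)\ge L+g(t)-\lceil\sqrt K\rceil-\mathbf 1_{E_t}\,(L+\delta_i(t)).
\]
The points of $S$ cut $\{0,\dots,n-L\}$ into at most $|S|+1$ blocks. A block of length $k$ contributes $k(k-1)/2$ to $\sum_tg(t)$. Summing over $t$, using convexity and dividing by $nK$, we obtain
\[
d_i+o(1)\ge\frac{\theta}{C_i}+\frac{(1-o(1))\,n}{2K(\Eb|S|+1)}.
\]
Combining this with \eqref{eq:count} and letting $\theta\to1$ proves the remaining claims.
\end{Proof}

If $\epsilon<1$, then \eqref{eq:rate} gives $I(\uv;Y_1^n)\ge nC_1/(1+3\epsilon)-o(n)$. Expanding $\sum_t\Eb\ln[W_1(Y_{1,t}|X_t)/Q(Y_{1,t})]=nC_1$ by the chain rule, we get
\begin{align}\label{eq:gap}
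D(P_{Y_1^n}\|Q^n)+\sum_tI(X_t;Y_{1,t}|\uv,Y_1^{t-1})=nC_1-I(\uv;Y_1^n)\le3\epsilon C_1n+o(n).
\end{align}
For $\epsilon=1$ the last inequality is trivial.

In each nonempty class, choose a user $i_l$ with the smallest $d_i$. Define
\[
V_l:=(V^{(i_k)})_{k\ge l},\qquad r_l:=H(V_l)/n,\qquad s_l:=8|\Xc|\Lambda\,2^{-l},
\]
and write $\Vv:=V_0$. The rates $r_l$ are bounded as $K\to\infty$, and they vanish beyond the last nonempty class $l_{\max}$. For $i\in\Uc_l$,
\begin{align}\label{eq:rl}
\frac1{d_i}\le2r_l+o(1),\qquad\frac{s_l}{16|\Xc|}<C_i\le\frac{s_l}{8|\Xc|}.
\end{align}

\subsection{Sharing the Outputs}

We need a strong data-processing inequality in terms of capacity. Sharper estimates of this kind are known~\cite{PW,OP}, and we include a short proof of the one we use.

\begin{Lemma}\label{lem:sdpi}
Let $W$ be a channel on $\Xc$ with capacity $C$. Every Markov chain $U-X-Y$ with $P_{Y|X}=W$ satisfies $I(U;Y)\le4|\Xc|C\,I(U;X)$.
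\end{Lemma}
\begin{Proof}
It suffices to show that $4|\Xc|C\,H(\mu)-H(\mu W)$ is concave in $\mu$. Take $\mu>0$, $q:=\mu W$, and $v$ with $\sum_xv_x=0$. By the Cauchy--Schwarz inequality,
\[
\sum_y\frac{(vW)_y^2}{q_y}\le\chi\sum_x\frac{v_x^2}{\mu_x},
\]
where
\[
\chi:=\sum_{x,y}\frac{\mu_x(W(y|x)-q_y)^2}{q_y}=\sum_{x<x'}\sum_y\frac{\mu_x\mu_{x'}(W(y|x)-W(y|x'))^2}{q_y}.
\]
We have $(\mu_x+\mu_{x'})q_y\ge\mu_x\mu_{x'}(W(y|x)+W(y|x'))$. Hence \eqref{eq:js} gives $\chi\le4C\sum_{x<x'}(\mu_x+\mu_{x'})\le4|\Xc|C$. This is the required comparison of Hessians.
\end{Proof}

The next lemma applies the output-sharing argument of~\cite{EG,OL}. It gives the square law for each class separately.

\begin{Lemma}\label{lem:coop}
There is an integer $l_0\ge0$, depending only on $W_1$, with $s_{l_0}\le1$ and the following property. Under full feedback, for every $j\ge l_0$,
\begin{align}\label{eq:coop}
\sum_{l\ge j}\frac{r_l}{s_l}\le c(s_j+\epsilon)+o(1).
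\end{align}
In particular, $r_j\le cs_j(s_j+\epsilon)+o(1)$.
\end{Lemma}
\begin{Proof}
Let $Z_t$ collect the noise of all links in slot $t$, and let $\mathcal H_t:=(\Vv,\uv,Z^{t-1})$. Then $X_t$ is a function of $\mathcal H_t$, and $\sum_tI(Z_t;\mathcal H_t)=I(Z^n;\Vv|\uv)=o(n)$. Let $B_t$ be the outputs of any group of users, and let $W$ be their joint channel. By Pinsker's inequality,
\begin{align}\label{eq:replace}
\sum_t\Eb\big\|P_{B_t|U_t}-P_{X_t|U_t}W\big\|_1=o(n)
\end{align}
whenever each $U_t$ is a function of $\mathcal H_t$. The alphabets are fixed. So, in a sum over $t$, we may exchange these two distributions inside a continuous function at a cost of $o(n)$.

Let $B_{l,t}$ be the outputs of the users $i_k$ with $k\ge l$. Their capacities sum to at most $2\Lambda2^{-l}$, and this also bounds the capacity of their joint channel. By Lemma~\ref{lem:rate}, then \eqref{eq:replace} and Lemma~\ref{lem:sdpi},
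\begin{align*}
n(r_l-r_{l+1})&\le\sum_tI(V_l;B_{l,t}|V_{l+1},B_l^{t-1})+o(n)\\
&\le s_l\sum_tI(V_l;X_t|V_{l+1},B_l^{t-1})+o(n)\\
&\le s_l\sum_t\big[I(X_t;V_l,B_l^{t-1})-I(X_t;V_{l+1},B_{l+1}^{t-1})\big]+o(n).
\end{align*}
Divide by $s_l$ and sum over $l\ge j$. With $U_t:=(V_j,B_j^{t-1},Y_1^{t-1})$, we obtain
\[
n\sum_{l\ge j}\frac{r_l-r_{l+1}}{s_l}\le\sum_tI(X_t;U_t)+o(n)\le c\sum_t\Eb D(P_{Y_{1,t}|U_t}\|Q)+o(n).
\]
The last step uses \eqref{eq:norm}, Pinsker's inequality and \eqref{eq:replace}.

Let $\bar Q$ be the product of $Q$ and the capacity-achieving output distributions of the users $i_k$, $k\ge j$. Each row of the joint channel to $(Y_1,B_j)$ has divergence at most $C_1+s_j$ from $\bar Q$. The expansion used for \eqref{eq:gap} therefore gives $D(P_{Y_1^nB_j^n}\|\bar Q^n)\le n(C_1+s_j)-I(\uv;Y_1^n)$. By the chain rule and \eqref{eq:gap},
\[
\sum_t\Eb D(P_{Y_{1,t}|U_t}\|Q)\le\Eb D(P_{Y_1^nB_j^n|V_j}\|\bar Q^n)\le n(r_j+s_j+3\epsilon C_1)+o(n).
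\]
Summation by parts now yields
\[
\frac{r_j}{s_j}+\frac12\sum_{l>j}\frac{r_l}{s_l}\le c(r_j+s_j+\epsilon)+o(1).
\]
Choose $l_0$ with $s_{l_0}\le\min\{1,1/(2c)\}$, and move the term $cr_j$ to the left.
\end{Proof}

\subsection{The Inputs of a Good Feedback Code}

Feedback allows strongly dependent inputs even at capacity. Nevertheless, they obey the subadditivity of independent variables up to a constant factor.

\begin{Lemma}\label{lem:sub}
Uniformly over finite random variables $U$ jointly distributed with $X^n$,
\[
\frac1n\sum_t\Eb\|P_{X_t|U}-P\|^2\le c\Big(\frac{I(U;X^n)}{n}+\epsilon\Big)+o(1).
\]
\end{Lemma}
\begin{Proof}
Both sides depend only on the distribution of $(U,X^n)$. So we may assume that $U-X^n-Y^n$ is a Markov chain, where $Y^n:=Y_1^n$. Then $I(U;X^n,Y^n)=I(U;X^n)$. Since $Q^n$ is a product distribution,
\[
\sum_t\Eb D(P_{Y_t|U}\|Q)\le\Eb D(P_{Y^n|U}\|Q^n)\le I(U;X^n)+D(P_{Y^n}\|Q^n).
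\]
The distribution of $Y_t$ given $(X^t,Y^{t-1})$ is $W_1(\cdot|X_t)$. By joint convexity of relative entropy,
\[
\sum_t\Eb D(P_{Y_t|U}\|P_{X_t|U}W_1)\le\sum_tI(U;Y_t|X^t,Y^{t-1})\le I(U;X^n).
\]
Pinsker's inequality and the triangle inequality give
\[
\sum_t\Eb\|P_{X_t|U}W_1-Q\|_1^2\le8I(U;X^n)+4D(P_{Y^n}\|Q^n).
\]
The claim follows from \eqref{eq:norm} and \eqref{eq:gap}.
\end{Proof}

\subsection{A Doubling Inequality}

We introduce an auxiliary observer that gives no feedback. For $s\ge0$, let $A_s$ reveal each $X_t$ with probability $1-e^{-s}$ and erase it otherwise, independently of everything else. Two conditionally independent copies of $A_s$ are together equivalent to $A_{2s}$. For a finite random variable $V$, define
\[
G_V(s):=\frac1n\sum_t\Eb D(P_{X_t|V,A_s}\|P),\qquad F_V(s):=\int_0^sG_V(\sigma)\,d\sigma.
\]
As $s$ grows, each hidden input is revealed at rate one. Hence $\frac{d}{ds}I(X^n;A_s|V)=\sum_tH(X_t|V,A_s)$, which is the identity behind the area theorem for erasure channels~\cite{AKB}. With $H_0:=-\frac1n\sum_t\Eb\ln P(X_t)$, it gives
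\begin{align}\label{eq:area}
F_V(s)=sH_0-\frac1nI(X^n;A_s|V).
\end{align}
Thus $F_V(s)$ is the redundancy of the revealed inputs for an observer who knows $V$.

\begin{Lemma}\label{lem:double}
Suppose that $r:=H(V)/n$ is bounded as $K\to\infty$. For $0<s\le1$,
\begin{align}
0\le F_V(s)\le F_V(2s)&\le cs(r+s+\epsilon)+o(1),\label{eq:Fup}\\
4F_V(s)-F_V(2s)&\le cs\sqrt{(r+s+\epsilon)(r+s^2+\epsilon)}+o(1).\label{eq:Fdouble}
\end{align}
\end{Lemma}
\begin{Proof}
We have $I(V,A_\sigma;X^n)\le n(r+\Lambda\sigma)$. By \eqref{eq:norm} and Lemma~\ref{lem:sub}, uniformly in $\sigma$,
\begin{align}\label{eq:Gup}
G_V(\sigma)\le\frac1n\sum_t\Eb\|P_{X_t|V,A_\sigma}-P\|^2\le c(r+\sigma+\epsilon)+o(1).
\end{align}
Integration gives \eqref{eq:Fup}.

Fix $\sigma\le s$. Let $A,A'$ be two copies of $A_\sigma$ with independent erasure patterns. Put $\mu_t:=P_{X_t|V,A}$ and $\mu_t':=P_{X_t|V,A'}$. The function $\mu_t\mu_t'/P$ has total mass $1+\langle\mu_t-P,\mu_t'-P\rangle$, which is positive almost surely. After normalization, it is a distribution computed from $(V,A,A')$. Its expected logarithm at $X_t$ cannot exceed that of the true posterior. Using $\ln(1+z)\le z$, we obtain
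\begin{align}\label{eq:G2}
G_V(2\sigma)\ge2G_V(\sigma)-\Psi,\qquad\Psi:=\frac1n\sum_t\Eb\langle\mu_t-P,\mu_t'-P\rangle.
\end{align}

We bound the overlap $\Psi$ by showing that the two observers have little information in common. They are independent given $(X^n,V)$. Hence \eqref{eq:area} gives
\[
I(A;A'|V)=2I(X^n;A_\sigma|V)-I(X^n;A_{2\sigma}|V)=n\big(F_V(2\sigma)-2F_V(\sigma)\big)\le nF_V(2s).
\]
Draw $\hat A$ from the conditional distribution of $A$ given $(V,A')$, conditionally independently of $X^n$. By data processing and \eqref{eq:Fup},
\begin{align}\label{eq:common}
\frac1nI(V,\hat A;X^n)\le r+\frac1nI(A;A'|V)\le c(r+s^2+\epsilon)+o(1).
\end{align}

Let $\hat\mu_t$ be the function $\mu_t$ evaluated at $(V,\hat A)$ in place of $(V,A)$. The triples $(V,\hat A,A')$ and $(V,A,A')$ have the same distribution. Also $\mu_t'=P_{X_t|V,A',\hat A}$, so $\Eb[\mu_t'|V,\hat A]=P_{X_t|V,\hat A}$. Therefore
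\[
\Psi=\frac1n\sum_t\Eb\langle\hat\mu_t-P,\mu_t'-P\rangle=\frac1n\sum_t\Eb\langle\hat\mu_t-P,\,P_{X_t|V,\hat A}-P\rangle.
\]
Apply the Cauchy--Schwarz inequality. The first factor is bounded by \eqref{eq:Gup}, since $\hat\mu_t$ has the distribution of $\mu_t$. The second is bounded by Lemma~\ref{lem:sub} and \eqref{eq:common}. Uniformly in $\sigma\le s$, this gives
\[
\Psi\le c\sqrt{(r+s+\epsilon)(r+s^2+\epsilon)}+o(1).
\]
Since $F_V(2s)=2\int_0^sG_V(2\sigma)\,d\sigma$, integrating \eqref{eq:G2} proves \eqref{eq:Fdouble}.
\end{Proof}

\subsection{Bound on $\Phi_\epsilon$}

We now compare the actual weak users with the auxiliary observer. At $\epsilon=0$ this is possible even with full feedback, because the source cannot afford to react to noise that user 1 does not see.

\begin{Lemma}\label{lem:ghost}
Suppose that $\epsilon=0$ or that the feedback is one-sided. Then
\begin{align}\label{eq:rigid}
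H(X^n|\uv,Z_1^n)=o(n).
\end{align}
Moreover, for every $l\ge l_0$,
\begin{align}\label{eq:ghost}
r_l-r_{l+1}\le F_{V_l}(s_l)-F_{V_{l+1}}(s_l)+o(1).
\end{align}
\end{Lemma}
\begin{Proof}
With one-sided feedback, the entropy in \eqref{eq:rigid} is zero. Suppose that $\epsilon=0$. By (R2), $I(\mu,W_1)$ vanishes only at point masses. By compactness, for every $\xi>0$ there is $c_\xi$ with $H(\mu)\le\xi+c_\xi I(\mu,W_1)$ for all $\mu$. Hence \eqref{eq:gap} implies $\sum_tH(X_t|\uv,Y_1^{t-1})=o(n)$. Since $(X^{t-1},Z_1^n)$ determines $Y_1^{t-1}$, the chain rule gives \eqref{eq:rigid}.

Inequality \eqref{eq:ghost} is trivial for an empty class. Otherwise let $i:=i_l$. The noise $Z_i^n$ is independent of $(\uv,Z_1^n)$, so
\[
I(Z_i^n;X^n,\Vv)\le H(X^n,\Vv|\uv,Z_1^n)=o(n).
\]
Marton's inequality~\cite{Marton} states that a distribution $\nu$ on sequences of length $n$ can be coupled with a product distribution $\pi$ at expected Hamming distance at most $\sqrt{nD(\nu\|\pi)/2}$. We apply it conditionally on $(X^n,\Vv)$. This produces a copy $\tilde Z^n$ of $Z_i^n$ that is independent of $(X^n,\Vv)$ and differs from $Z_i^n$ in $o(n)$ places on average. Put $\tilde Y_t:=\tilde Z_t(X_t)$. Fano's inequality gives $H(Y_i^n|\tilde Y^n)=o(n)$. By Lemma~\ref{lem:rate},
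\[
n(r_l-r_{l+1})=H(V_l|V_{l+1})\le I(V_l;\tilde Y^n|V_{l+1})+o(n).
\]

Following the erasure comparison of~\cite{PW}, we replace the coordinates of $\tilde Y^n$ by those of $A_{s_l}$, one at a time. When coordinate $t$ is replaced, let $U$ consist of $V_{l+1}$ and all other coordinates. By Lemma~\ref{lem:sdpi}, \eqref{eq:rl} and $s_l\le1$,
\[
I(V_l;\tilde Y_t|U)\le\frac{s_l}{2}I(V_l;X_t|U)\le(1-e^{-s_l})I(V_l;X_t|U).
\]
The right side is the information supplied by coordinate $t$ of $A_{s_l}$. So no replacement decreases the mutual information, and
\[
I(V_l;\tilde Y^n|V_{l+1})\le I(V_l;A_{s_l}|V_{l+1})=I(X^n;A_{s_l}|V_{l+1})-I(X^n;A_{s_l}|V_l).
\]
Now \eqref{eq:area} gives \eqref{eq:ghost}.
\end{Proof}

Let $N_\epsilon$ be the number of nonempty classes with $2^{-l}>\epsilon$. The preceding lemmas combine into the converse.

\begin{Theorem}\label{thm:conv}
For every regular $W_1$ there is $b<\infty$ such that the following holds for all $M$ and all $W_2,\dots,W_M$.
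\begin{itemize}
\item[(a)] If $\dv$ is achievable with full feedback and $d_1=d_1^*$, then $\Phi_0(\dv)\le b$.
\item[(b)] If $\dv$ is achievable with one-sided feedback, then $\Phi_\epsilon(\dv)\le b$.
\item[(c)] If $\dv$ is achievable with full feedback, then $\Phi_\epsilon(\dv)\le b(1+N_\epsilon)$.
\end{itemize}
\end{Theorem}
\begin{Proof}
Since $d_i\ge3/(2C_i)$, the classes with $l<l_0$ contribute at most $c$ to $\Phi_\epsilon(\dv)$ in total. By \eqref{eq:rl}, a nonempty class $l\ge l_0$ contributes at most
\[
\frac{c\,r_l}{s_l(s_l+\epsilon)}+o(1).
\]
Let $j$ be the smallest $l\ge l_0$ such that $2^{-l}\le\epsilon$ or $l>l_{\max}$. If $j>l_{\max}$, the classes $l\ge j$ contribute nothing. Otherwise $0<s_j\le c\epsilon$, and \eqref{eq:coop} bounds their total contribution by $c(s_j+\epsilon)/\epsilon\le c$. By Lemma~\ref{lem:coop}, each nonempty class with $l_0\le l<j$ contributes at most $c$. There are at most $N_\epsilon$ of them, which proves (c).

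For (a) and (b), it remains to show that $\sum_{l_0\le l<j}r_l/s_l^2\le c+o(1)$, and we may assume $j>l_0$. In this range $\epsilon<2^{-l}\le s_l$. Hence Lemma~\ref{lem:coop} gives $r_{l+1}\le r_l\le cs_l^2+o(1)$. Define
\[
\phi_l:=F_{V_l}(s_l)/s_l^2\ge0.
\]
Applying \eqref{eq:Fdouble} with $V=V_{l+1}$ and $s=s_{l+1}=s_l/2$, we get
\[
\frac{F_{V_{l+1}}(s_l)}{s_l^2}\ge\phi_{l+1}-c\big(\sqrt{s_l}+\sqrt{\epsilon/s_l}\big)-o(1).
\]
Together with \eqref{eq:ghost}, this yields
\[
\frac{r_l-r_{l+1}}{s_l^2}\le\phi_l-\phi_{l+1}+c\big(\sqrt{s_l}+\sqrt{\epsilon/s_l}\big)+o(1).
\]
Sum over $l_0\le l<j$. The differences telescope, and $\phi_{l_0}\le c+o(1)$ by \eqref{eq:Fup}. Each of the two error terms forms a geometric sequence with entries at most one, so their sums are bounded. On the left, summation by parts gives at least
\[
\frac34\sum_{l_0\le l<j}\frac{r_l}{s_l^2}-\frac{r_j}{s_{j-1}^2}.
\]
The subtracted term is at most $c+o(1)$. Letting $K\to\infty$ completes the proof.
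\end{Proof}

Theorems~\ref{thm:ach} and~\ref{thm:conv}(a) establish the square law \eqref{eq:intro}. Whatever ages some code gives the weak users while keeping $d_1=d_1^*$, the adaptive scheme gives all of them at most $b/a$ times those ages, also with $d_1=d_1^*$.

\textbf{Remark:} In part (c), $N_\epsilon\le\min\{M-1,\lceil\log_2(1/\epsilon)\rceil\}$. Since $N_1=0$ and $d_1$ may always be increased, every achievable vector satisfies $\Phi_1(\dv)\le b$. Thus the whole full-feedback region is determined within a constant factor in each coordinate.

\subsection{Proof of Theorem~\ref{thm:starve}}\label{sec:starve}

Suppose that $\Delta_i/K$ is bounded along a subsequence. We use the setting of this section with $\epsilon=0$, choosing $n$ for the users named in the theorem only. Lemma~\ref{lem:rate}, \eqref{eq:gap} and \eqref{eq:rigid} each involve the age of just one user, so they remain valid.

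We first claim that $H(X^n|\uv)=o(n)$. This is immediate in case (a). In case (b), \eqref{eq:rigid} holds for both user 1 and user $k$. Since $Z_1^n$ and $Z_k^n$ are independent given $\uv$,
\[
H(X^n|\uv)\ge I(X^n;Z_1^n|\uv)+I(X^n;Z_k^n|\uv)=2H(X^n|\uv)-o(n),
\]
which proves the claim.

Let $V:=V^{(i)}$. Then $I(Z_1^n,Z_i^n;X^n,V)\le H(X^n,V|\uv)=o(n)$. As in Lemma~\ref{lem:ghost}, we replace the noise of links 1 and $i$ by a copy that is independent of $(X^n,V)$. The resulting outputs $\tilde Y_1^n,\tilde Y_i^n$ differ from the true ones in $o(n)$ places on average. For $j\in\{1,i\}$, let
\[
D_j:=\Eb D\big(P_{\tilde Y_j^n|V}\,\|\,(PW_j)^n\big).
\]
Changing $o(n)$ outputs changes such a divergence by $o(n)$, since both its entropy term and its additive term change by $o(n)$. Hence \eqref{eq:gap} gives $D_1\le H(V)+o(n)$. Also $D_i\ge I(V;\tilde Y_i^n)\ge H(V)-o(n)$.

Let $\mu_t$ be the distribution of $X_t$ given $V$, $\tilde Y_{i,1},\dots,\tilde Y_{i,t-1}$ and $\tilde Y_{1,t+1},\dots,\tilde Y_{1,n}$. Replacing the outputs of user 1 by those of user $i$ one at a time, and using \eqref{eq:weaker}, we get
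\[
D_1-D_i=\sum_t\Eb\big[D(\mu_tW_1\|Q)-D(\mu_tW_i\|PW_i)\big]\ge(1-\eta)\sum_t\Eb D(\mu_tW_1\|Q)\ge(1-\eta)D_1.
\]
The last step uses convexity and the chain rule in reverse time. Thus $H(V)\le\eta H(V)+o(n)$, so $H(V)=o(n)$. This contradicts \eqref{eq:rate}.\hfill$\blacksquare$

\section{Examples}\label{sec:ex}

In this section, we evaluate the results in closed form. The implied constants depend only on $W_1$.

First, take binary symmetric links on $\{-1,+1\}$ with $\Eb[XY_i]=\rho_i$ and $0<\rho_1<1$. Under \eqref{eq:kernel}, the two outputs of a weak user in a pair satisfy
\[
\Eb[Y_iY_i'\,|\,\kappa]=\kappa\rho_i^2(1-\rho_1^2)/2.
\]
The user reads the sign from the product of its outputs, and so suffers its own noise twice. As $\rho_i\to0$, we have $C_i\sim\rho_i^2/2$ and $J_i\sim(1-\rho_1^2)^2C_i^2/2$. Theorem~\ref{thm:conv} shows that no code avoids this squaring.

Next, take the erasure links of~\cite{FY}, with success probabilities $p_i$ and $0<p_1<1$, and require $d_1=d_1^*$. The smallest achievable value of $\max_{i\ge2}p_i^2d_i$ is of order $N_0$, the number of nonempty classes. It is of order one for any number of identical weak users, and of order $M$ when $p_i=2^{-i}$. If $p_1=p_2>p_3$, users 1 and 2 can both attain their optimal AoI with a common block code. By Theorem~\ref{thm:starve}, every scheme under which they both do so has $\Delta_3/K\to\infty$.

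Finally, take any regular $W_1$, any other links, and weights $w_i>0$. By Theorems~\ref{thm:ach} and~\ref{thm:conv} and the Cauchy--Schwarz inequality, the infimum of $\sum_{i\ge2}w_id_i$ subject to $d_1=d_1^*$ lies between $1/b$ and $1/a$ times
\[
\Bigg(\sum_l\sqrt{\sum_{i\in\Uc_l}\frac{w_i}{C_i^2}}\Bigg)^2.
\]

\section{Discussion and Extension}

We determined, up to a constant factor, how fresh any number of users can be kept while a user with a regular link retains its optimal AoI. The protection is to first order in $K$, whereas the erasure scheme of~\cite{FY} leaves the greedy AoI of the strong user unchanged for every $K$. The constants $a$ and $b$ are not sharp, and they depend on $W_1$, including its alphabet size.

Two questions remain open. The first is whether the factor $1+N_\epsilon$ in Theorem~\ref{thm:conv}(c) can be removed for $0<\epsilon<1$. The second concerns dependent links, including receivers that learn each other's erasure patterns at no cost. Our converses do not cover that case, because the source can then react to noise that several users observe.

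\end{document}
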